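# Optimal Certificates for Signal Planting on Learning Platforms

Claude

*Autonomous unpublished manuscript*

## Abstract

A collective that intends to plant a signal in a platform's classifier would like to know beforehand, from its own data, how well it will do. Gauthier, Bach and Jordan (2025) gave a computable lower bound on this success. For a collective of $n$ members, their bound can stay a constant distance from the truth once the signal set has order $\sqrt n$ elements. We show that no restriction on the signal set is needed. If the collective is a fraction $\alpha$ of the population and the number of labels is fixed, an explicit certificate tracks the true success curve to within $n^{-\min\{\alpha,1/2\}/2}$, up to logarithmic factors, for every distribution and every finite feature space. An $\varepsilon$-suboptimal platform adds about $\sqrt\varepsilon$. We prove that no certificate improves either term by more than logarithmic factors.

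## 1 Introduction

Users who supply training data can influence a platform by editing that data together. They must commit before the model is trained, and they cannot see what other users submit. Their decision therefore rests on a prediction about a large sample, made from a small part of it. This paper determines how accurate that prediction can be.

**Collective Action in Machine Learning.** In the signal planting problem of Hardt et al. (2023), a collective wants a classifier to assign a label $y^*$ to transformed features $g(x)$. Gauthier et al. (2025) study the problem with finitely many users. Their main result, Theorem 3.3 of their paper, is a high-probability lower bound on success that the members can evaluate by pooling their data.

That bound tests each element of the signal set separately, and counts only the elements on which victory is nearly certain. When the signal set is large, the data may settle very few elements. The total mass of the elements that will be won can nevertheless be estimated.

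**Contributions.** We measure a lower bound by its *gap*: the distance, in success and in relative collective size, by which it may fall short of the true success curve. Let $K$ be the size of the signal set. For a collective with $\alpha\le 1/2$ facing an exact classifier, our results are as follows, up to logarithmic factors.

| Bound | Worst-case gap |
|---|---|
| Gauthier et al. (2025) | at least $(K^2/n)^{1/4}$, which is constant at $K\asymp\sqrt n$ |
| Theorem 3.3 below | at most $\min\{(K^{\frac{1-2\alpha}{1-\alpha}}/n)^{1/4},\ n^{-\alpha/2}\}$ |
| Any certificate, $K$ unrestricted | at least $n^{-\alpha/2}$ |

The strategy and the information available to the collective are those of the earlier theorem. The new bound can also be combined with the earlier one at no cost in confidence. Our results show that the collective's share of the population, already known to govern its success, also sets the exponent at which that success can be predicted.

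## 2 Related Work

The bounds of Hardt et al. (2023) involve population quantities. Gauthier et al. (2025) replace these by estimates, using Hoeffding's inequality and a union bound over the signal set. Battiloro et al. (2026) extend that analysis to several collectives. For one collective their bound has the same form as the earlier one. These results establish validity, and leave open how tight a computable bound can be.

Our methods come from the literature on extrapolating a sample. The unbiased estimator that we start from is due to Good and Toulmin (1956), and Orlitsky et al. (2016) extended its range by smoothing. Moitra and Saks (2013) brought complex analysis to the related problem of population recovery. Polyanskiy et al. (2017) obtained sharp exponents there by combining a Möbius map with the three-lines theorem, and our Lemma B.3 is a constructive multivariate form of their argument.

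Polyanskiy and Wu (2019) showed that the number of unseen species can be predicted with normalized error $n^{-\min\{\alpha,1/2\}}$, up to logarithmic factors; see also Eriksson (2026). Our impossibility proof follows their two-prior approach. It uses Laguerre polynomials, which appear in this context in Jana et al. (2020). The use of a pilot sample to choose among estimators is standard in functional estimation (Wu and Yang, 2016).

Lin et al. (2026) find minimax rates for the limiting accuracy of majority voting under a margin condition, with equally many answers per question. In our problem the electorate is finite, the features have unknown and unequal masses, and there is no margin condition. Moreover, the observed users vote, with altered data. Controlling the resulting correlation is what gives the sharp exponent.

## 3 Certified Collective Action in Classification

We first recall the model and define the gap. We then state the guarantee and the matching impossibility result. Algorithms are in Appendix A and proofs are in Appendix C.

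### 3.1 Setting

The universe $\mathcal X\times\mathcal Y$ is finite, with $d=\#\mathcal Y\ge2$ labels. There are $N$ users drawn i.i.d. from an unknown distribution $\mathcal D$. Of these, $n$ are *members* of the collective and $m=N-n$ are *outsiders*. We write $\alpha=n/N$. A map $g:\mathcal X\to\mathcal X$ and a target label $y^*$ are given. The other labels are called *rivals*.

**Notation.** The signal set is $\tilde{\mathcal X}=g(\mathcal X)$ and $K=\#\tilde{\mathcal X}$. For $s\in\tilde{\mathcal X}$ and $(X,Y)\sim\mathcal D$, let
$$q_s=\mathbb P(g(X)=s),\qquad p_{s,y}=\mathbb P(X=s,\,Y=y).$$
We write $q(F)=\sum_{s\in F}q_s$ and $R_\delta(k)=\sqrt{\log(1/\delta)/(2k)}$.

**The collective.** The members play the feature-label strategy: a member holding $(x,y)$ submits $(g(x),y^*)$. They know $N$ and their own original data. Let $A_s(k)$ be the number of the first $k$ members with $g(x)=s$, and let $B_{s,y}$ be the number of outsiders holding $(s,y)$. Define the margins
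$$M_{s,y}(k)=A_s(k)+B_{s,y^*}-B_{s,y},\qquad M_s(k)=\min_{y\ne y^*}M_{s,y}(k),$$
and the *success curve*
$$S(k)=\sum_{s\in\tilde{\mathcal X}}q_s\mathbf 1\{M_s(k)>0\},\qquad 0\le k\le n.$$
This is the success of $k$ members against the same outsiders, when the platform predicts the most frequent label and ties go against the collective. It is random and nondecreasing in $k$.

**The platform.** Let $\hat{\mathcal P}$ be the empirical distribution of the $N$ submitted points. We keep the platform model of Gauthier et al. (2025).

**Definition 3.1.** A classifier $\hat f$ is *$\varepsilon$-suboptimal* if some distribution $\tilde{\mathcal P}$ with $TV(\hat{\mathcal P},\tilde{\mathcal P})\le\varepsilon$ satisfies $\hat f(s)\in\arg\max_y\tilde{\mathcal P}(s,y)$ for all $s\in\tilde{\mathcal X}$.

Let $S_\varepsilon$ be the minimum of $q(\{s:\hat f(s)=y^*\})$ over these classifiers. Then $S_\varepsilon\le S_0=S(n)$. For the classifier actually deployed, $\hat S(n)$ denotes the frequency of $\hat f(g(x))=y^*$ on an independent test sample of size $N_{\rm test}$.

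**Definition 3.2 (Certificate and gap).** A *certificate* is a number $L$ computed from the members' data, possibly with randomization. It has *gap* $\eta$ at level $\delta$ if, for every $\mathcal D$, with probability at least $1-\delta$,
$$S(\lfloor(1-\eta)n\rfloor)-\eta\ \le\ L\ \le\ S_\varepsilon. \tag{1}$$
For $\eta\ge1$ the left inequality is dropped.

The right inequality says that $L$ is valid against every admissible classifier. The left one says that $L$ certifies almost everything that a slightly smaller collective would achieve against the exact classifier. Some allowance in the size is necessary, because $S$ has jumps whose positions depend on the unseen outsiders.

### 3.2 Signal planting

Put $\bar\alpha=\min\{\alpha,1/2\}$ and
$$\gamma=\frac{1-2\bar\alpha}{1-\bar\alpha},\qquad J=\min\{K,n^{1-\bar\alpha}\},\qquad \rho=\Big(\frac{J^\gamma}{n}\Big)^{1/4}. \tag{2}$$
For every $K$ we have $n^{-1/4}\le\rho\le n^{-\bar\alpha/2}$.

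**Theorem 3.3 (Signal planting certificate).** *Fix $d\ge2$ and $\alpha_0\in(0,1/2]$. There is a constant $C=C(d,\alpha_0)$ with the following property. For every finite $\mathcal X$, every $g$, all $n,N$ with $\alpha\in[\alpha_0,1-\alpha_0]$, all $\delta\in(0,1)$ and all $\varepsilon\in[0,1]$, the certificate of Algorithm 2 has gap*
$$\eta=C\rho\log^{2d+16}\frac N\delta+C\sqrt\varepsilon\,\log\frac2{\varepsilon\delta}$$
*at level $\delta$. The second term is zero when $\varepsilon=0$.*

The certificate divides the features into three groups. Heavy features are tested one at a time. For sparse and medium features, it estimates the probability of winning by extrapolating the characteristic function of the vote. Each such estimate is very noisy, but their weighted sum is accurate. The term in $\varepsilon$ does not depend on $K$ because the platform has a single total variation budget to share among all features.

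We next combine this certificate with the earlier bound. Let $\hat q_s$ and $\hat p_{s,y}$ be the empirical versions of $q_s$ and $p_{s,y}$ in the members' original data. Put $\hat\Delta_s=\max_{y\ne y^*}\hat p_{s,y}-\hat p_{s,y^*}$, $\tilde\delta=\delta/(2+2K+2Kd)$ and $R=R_{\tilde\delta}$. The bound of Gauthier et al. (2025) is
$$L_{\rm GBJ}=\sum_s\hat q_s\mathbf 1\Big\{\alpha\big(\hat q_s-2R(n)\big)-(1-\alpha)\big(\hat\Delta_s+2R(n)+2R(m)\big)>2\varepsilon\Big\}-R(n)-R(N_{\rm test}). \tag{3}$$
Their statement has $\varepsilon/(1-\varepsilon)$ in place of $2\varepsilon$. That offset is too small under Definition 3.1, as an example in Appendix C.3 shows. Battiloro et al. (2026) likewise use $2\varepsilon$ for total variation.

**Corollary 3.4 (Signal planting lower bound).** *In the setting of Theorem 3.3, let $L$ be the certificate at level $\delta'=\delta/(2d+4)$. Against an $\varepsilon$-suboptimal classifier, with probability at least $1-\delta$,*
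$$\hat S(n)\ \ge\ \max\big\{L_{\rm GBJ},\ L-R_{\delta'}(N_{\rm test})\big\}.$$

### 3.3 Limits of certification

**Theorem 3.5 (Optimality).** *Fix $d$ and $\alpha_0$, and let $n$ be large enough. For all $\alpha=n/N\in[\alpha_0,1-\alpha_0]$, $\varepsilon\in[0,1]$ and $\delta\le1/4$, the following hold at level $\delta$.*

*(a) If $\alpha\le1/2$, $\#\mathcal X\ge n$ and $g$ is the identity, no certificate has gap $n^{-\alpha/2}/\log^4n$.*

*(b) There is a map $g$ on three features for which no certificate has gap $n^{-1/4}/\log n$. If $\varepsilon\ge n^{-1/2}$, then for the same map no certificate has gap $\alpha_0\sqrt\varepsilon/2$.*

By Theorems 3.3 and 3.5, the smallest gap attainable uniformly over feature spaces and transformations is
$$n^{-\min\{\alpha,1/2\}/2}+\sqrt\varepsilon,$$
up to logarithmic factors. In particular, against an exact classifier, a minority collective needs about $\eta^{-2/\alpha}$ members to guarantee a gap $\eta$ on all signal sets, and that many suffice.

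## 4 Comparative Analysis

The next result shows that the dependence of (3) on $K$ is a property of the bound itself. It holds for any test sample size.

**Proposition 4.1.** *Let $\alpha\in[\alpha_0,1-\alpha_0]$, $\varepsilon=0$ and $2\le K\le\alpha_0^2\sqrt n$, and put $w=((K-1)^2/n)^{1/4}$. There is an instance with $K$ signal features on which, with probability tending to one as $n\to\infty$,*
$$S(\lfloor(1-w/2)n\rfloor)=1\qquad\text{and}\qquad L_{\rm GBJ}<1-w/2.$$

The proof applies equally to the single-collective bound of Battiloro et al. (2026). Theorem 3.3 therefore gains a power of $n$ whenever $K$ grows like a power of $n$. For example, take $\alpha=1/3$ and $K\asymp\sqrt n$. The earlier bounds have a constant gap, whereas $\rho\asymp n^{-3/16}$. However much further $K$ grows, $\rho$ never exceeds $n^{-1/6}$.

## 5 Discussion

We have determined, up to logarithmic factors, how accurately a collective can certify signal planting from its own data. The contribution is theoretical. The constants are effective, but we have not evaluated them or optimized the logarithms. At moderate sample sizes the maximum in Corollary 3.4 may well be attained by the earlier bound.

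Several questions remain. For $\alpha<1/2$, we prove optimality when $K$ is unrestricted, and we do not claim that (2) is sharp for each intermediate $K$. Our logarithmic factor grows with the number of labels. Finally, Theorem 3.5(a) uses the freedom in breaking ties that Definition 3.1 gives the platform, so a platform with a known tie-breaking rule would need a separate analysis.

## Impact Statement

Accurate certificates help users decide whether a coordinated action is worth its risks. They could also inform a harmful poisoning campaign, or help a platform assess its exposure to one. This paper analyzes an existing strategy and introduces no new way of altering data.

## References

Battiloro, C., Greiner, P., Rancati, D., Nestor, B., Amezgar, O., and Dominici, F. A statistical framework for algorithmic collective action with multiple collectives. arXiv:2605.06749, 2026.

Eriksson, E. The unseen species problem revisited. arXiv:2602.08769, 2026.

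Gauthier, E., Bach, F., and Jordan, M. I. Statistical collusion by collectives on learning platforms. *ICML*, 2025. arXiv:2502.04879.

Good, I. J. and Toulmin, G. H. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 43, 1956.

Hardt, M., Mazumdar, E., Mendler-Dünner, C., and Zrnic, T. Algorithmic collective action in machine learning. *ICML*, 2023.

Jana, S., Polyanskiy, Y., and Wu, Y. Extrapolating the profile of a finite population. *COLT*, 2020.

Lin, W., He, R., Liang, P., and Chen, J. Estimating majority-vote accuracy and other threshold metrics from few answers: Minimax rates. arXiv:2612.48663, 2026.

Moitra, A. and Saks, M. A polynomial time algorithm for lossy population recovery. *FOCS*, 2013.

Orlitsky, A., Suresh, A. T., and Wu, Y. Optimal prediction of the number of unseen species. *PNAS*, 113, 2016.

Polyanskiy, Y., Suresh, A. T., and Wu, Y. Sample complexity of population recovery. *COLT*, 2017.

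Polyanskiy, Y. and Wu, Y. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

Szegő, G. *Orthogonal Polynomials*. American Mathematical Society, 4th edition, 1975.

Wu, Y. and Yang, P. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62, 2016.

## A Algorithms

The algorithms use a large constant $C_0$ and a small constant $c_0>0$, both depending only on $(d,\alpha_0)$. Write $t=m/n$ and $\bar t=\max\{t,1\}$, so that $\gamma=1-1/\bar t$.

For $s\in\tilde{\mathcal X}$, let $U_s=\{s\}\cup g^{-1}(s)$. Only users with a feature in $U_s$ affect the vote at $s$. Dropping the index $s$ where possible, define
$$\lambda=n\,\mathbb P(X\in U_s),\qquad Q=nq_s,\qquad b_y=np_{s,y},\qquad \mu_y=Q+t(b_{y^*}-b_y).$$
Then $\mu_y=\mathbb E M_{s,y}(n)$, $Q\le\lambda$, $b_y\le\lambda$ and $\sum_s\lambda_s\le2n$.

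### Algorithm 1: Certificate against an exact classifier

*Input:* the members' data, $m$, $g$, $y^*$ and a parameter $\ell$.

**1. Split.** Let $r=\lceil n/\ell\rceil$ and $n_1=n-2r$. Divide the members, by index, into a *pilot block* of size $r$, a *weight block* of size $r$ and a *main block* of size $n_1$.

Define $\hat\lambda,\hat Q,\hat b_y,\hat\mu_y$ by substituting pilot frequencies for probabilities. Let $a_s=r\hat Q/n$ be the number of pilot votes at $s$. Let $\check q_s$ be the frequency of $g(x)=s$ in the weight block.

**2. Classify.** A feature $s$ is

- *sparse* if $\hat\lambda\le\ell^6$;
- *heavy* if it is not sparse and $\hat Q\ge\sqrt{\hat\lambda}/\rho$;
- *medium* otherwise.

Sparse and medium features are called *light*. At a feature that is not sparse, a rival $y$ is *beaten* if $\hat\mu_y>\ell^2\sqrt{\hat\lambda}$, *dominant* if $\hat\mu_y<-\ell^2\sqrt{\hat\lambda}$, and *close* otherwise. Let $\mathcal H$ be the set of heavy features at which all rivals are beaten.

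**3. Set up frequencies.** If $s$ is medium and has a dominant rival, set $\hat\theta_s=0$. For every other light feature, carry out the rest of this step and step 4.

Let $\mathcal A$ be the set of all rivals if $s$ is sparse, and the set of close rivals if $s$ is medium. Let $z=(z_y)_{y\in\mathcal A}$ range over tuples of $(4N+1)$-th roots of unity, and put
$$z_*=\prod_{y\in\mathcal A}z_y,\qquad c(z)=\prod_{y\in\mathcal A}\Big(\frac1{4N+1}\sum_{j=1}^{2N}z_y^{-j}\Big).$$
Empty products equal one. Set $\xi_*=\xi_{y^*}=z_*-1$. Set $\xi_y=\bar z_y-1$ for $y\in\mathcal A$ and $\xi_y=0$ for the other rivals.

Partition $U_s\times\mathcal Y$ into the atoms $\{(s,y)\}$, indexed by $y\in\mathcal Y$, and the atom $(U_s\setminus\{s\})\times\mathcal Y$, indexed by $\circ$. Let $V_j$ be the number of main-block members whose original data lie in atom $j$. With $\chi=\mathbf 1\{g(s)=s\}$, define
$$\zeta_y=\frac{(n-r)\chi\xi_*+m\xi_y}{n_1},\qquad \zeta_\circ=\frac{(n-r)\xi_*}{n_1},\qquad \Phi(\zeta)=\prod_j(1+\zeta_j)^{V_j}.$$

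**4. Extrapolate.** If $s$ is sparse, let $\beta=n_1/N$ and $\zeta_j(\sigma)=2\zeta_j/(2-\sigma\zeta_j)$, and set
$$\hat\phi(z)=\frac1{2\pi i}\int_{\operatorname{Re}\sigma=1-\beta}n^{\sigma/2}e^{\sigma^2}\,\Phi(\zeta(\sigma))\,\frac{d\sigma}\sigma. \tag{4}$$
If $s$ is medium, set
$$\hat\phi(z)=\Phi(\zeta)\,\mathbf 1\{\hat u\le\Lambda\},\qquad \hat u=\frac12\Big(\hat Q|\xi_*|^2+t\sum_{y\in\mathcal Y}\hat b_y|\xi_y|^2\Big),\qquad \Lambda=\frac{\log J}{2\bar t}.$$
In both cases let $\hat\theta_s=\operatorname{Re}\sum_zc(z)z_*^{a_s}\hat\phi(z)$.

**5. Aggregate.** Let $T_s=\check q_s\hat\theta_s$ and $\tau=\ell^{d+5}\rho$. Let $\bar T_s$ be the projection of $T_s$ onto $[-\tau,\tau]$. Return
$$L_0=\sum_{s\in\mathcal H}\frac{\hat Q_s}n+\sum_{s\text{ light}}\bar T_s-\ell^{d+7}\rho.$$

A nonzero term requires a vote from the pilot or weight block. Hence at most $2r$ features need to be processed.

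### Algorithm 2: Certificate against an $\varepsilon$-suboptimal classifier

1. Set $\ell=C_0\log(N/\delta)$. If $\ell^{2d+16}\rho>1$ or $\sqrt\varepsilon>c_0$, return $L=0$.
2. Let $n'=n-\lceil\sqrt\varepsilon\,n\rceil$. Run Algorithm 1 with this $\ell$ on the first $n'$ members, computing its other parameters from $(n',m)$. Call the output $L_0$.
3. If $\varepsilon=0$, return $L=L_0$. Otherwise return
$$L=L_0-\frac{3\sqrt\varepsilon}\alpha\Big(1+\log\frac2{\varepsilon\delta}\Big).$$

## B Lemmas

**Lemma B.1.** *Let $V$ be binomial or Poisson with mean $\nu$, and let $x>0$. Each of the events $\sqrt V\ge\sqrt\nu+\sqrt x$ and $\sqrt V\le\sqrt\nu-\sqrt x$ has probability at most $e^{-x}$.*

*Proof.* The Chernoff bound for either tail at a point $v$ is $\exp(-[v\log(v/\nu)-v+\nu])$. Since $\log(v/\nu)\ge2(1-\sqrt{\nu/v})$, the bracket is at least $(\sqrt v-\sqrt\nu)^2$. ∎

**Lemma B.2.** *Take $k\le N$ i.i.d. points and a finite family of events whose probabilities $P_j$ sum to at most $4$. Let $V_j$ be their counts and let $\ell\ge1$. With probability at least $1-10N^2e^{-\ell/2}$, all $j$ satisfy $|\sqrt{V_j}-\sqrt{kP_j}|\le\sqrt\ell$.*

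*Proof.* We may assume $Ne^{-\ell/2}\le1$. At most $4e^{\ell/2}$ events have $P_j\ge e^{-\ell/2}$. By Lemma B.1, the claim fails for one of them with probability at most $8e^{-\ell/2}$. The remaining events have $kP_j\le1$. Their counts are all at most one, except with probability at most $\sum k^2P_j^2/2\le2N^2e^{-\ell/2}$. ∎

**Lemma B.3 (Extrapolation).** *Let $V_j$ be finitely many independent Poisson variables with means $\nu_j$. For all complex $\zeta_j$,*
$$\mathbb E\Phi(\zeta)=e^{\sum_j\nu_j\zeta_j},\qquad \mathbb E|\Phi(\zeta)|^2=e^{\sum_j\nu_j(2\operatorname{Re}\zeta_j+|\zeta_j|^2)}. \tag{5}$$
*If $0<\beta<1$ and $|1+\beta\zeta_j|\le1$ for all $j$, then the integral $\hat\phi$ in (4) satisfies*
$$|\hat\phi|\le\frac{n^{(1-\beta)/2}}{1-\beta},\qquad \big|\mathbb E\hat\phi-e^{\sum_j\nu_j\zeta_j}\big|\le\frac{n^{-\beta/2}}\beta.$$

*Proof.* The identities (5) follow from the Poisson generating function. For the rest, discard the coordinates with $\zeta_j=0$.

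For $\zeta\ne0$ and $a>0$, the condition $|1+a\zeta|\le1$ is equivalent to $\operatorname{Re}(-2/\zeta)\ge a$. Also $-2/\zeta_j(\sigma)=-2/\zeta_j+\sigma$. It follows that $|1+\zeta_j(\sigma)|\le1$ on the line $\operatorname{Re}\sigma=1-\beta$. It also follows that $\zeta_j(\sigma)$ is holomorphic with negative real part on the half-plane $\operatorname{Re}\sigma>-\beta$.

For $0<|a|\le1$,
$$\frac1{2\pi}\int_{\operatorname{Re}\sigma=a}\Big|\frac{n^{\sigma/2}e^{\sigma^2}}\sigma\Big|\,|d\sigma|\le\frac{e\,n^{a/2}}{2\sqrt\pi\,|a|}\le\frac{n^{a/2}}{|a|}.$$
Taking $a=1-\beta$ gives the bound on $|\hat\phi|$.

By Fubini's theorem, $\mathbb E\hat\phi$ is the integral (4) with $\Phi(\zeta(\sigma))$ replaced by $\exp\sum_j\nu_j\zeta_j(\sigma)$. This function is holomorphic and bounded by one on $\operatorname{Re}\sigma>-\beta$. The decay of $e^{\sigma^2}$ lets us move the line to $\operatorname{Re}\sigma=a\in(-\beta,0)$. The residue at zero is $e^{\sum_j\nu_j\zeta_j}$, and the remaining integral has modulus at most $n^{a/2}/|a|$. Let $a\downarrow-\beta$. ∎

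**Lemma B.4 (Shared budget).** *If $\hat f$ is $\varepsilon$-suboptimal and $\hat f(s)\ne y^*$ for all $s\in F\subseteq\tilde{\mathcal X}$, then $\sum_{s\in F}M_s(n)\le2\varepsilon N$.*

*Proof.* For $s\in F$ and $y=\hat f(s)$ we have $\tilde{\mathcal P}(s,y)\ge\tilde{\mathcal P}(s,y^*)$. Therefore
$$\frac{M_s(n)}N\le\hat{\mathcal P}(s,y^*)-\hat{\mathcal P}(s,y)\le\sum_{y'}|\hat{\mathcal P}(s,y')-\tilde{\mathcal P}(s,y')|.$$
The sum of the right side over $s$ is at most $2\,TV(\hat{\mathcal P},\tilde{\mathcal P})$. ∎

## C Proofs and additional remarks

Constants implicit in $O(\cdot)$, $\gtrsim$ and $\asymp$ depend only on $(d,\alpha_0)$. In particular, they do not depend on $C_0$, which is chosen last.

### C.1 Analysis of Algorithm 1

**Proposition C.1.** *Suppose that $\alpha\in[\alpha_0/2,1-\alpha_0]$, $\ell\ge C_0\log(N/\delta)$ and $\ell^4\rho\le1$. Let $k=\lfloor(1-\ell^3\rho)n\rfloor$. With probability at least $1-\delta/2$,*
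$$S(k)-2\ell^{d+7}\rho\le L_0\le S(n).$$

*Proof.* The hypotheses give $n\ge\ell^{16}$, $r/n=O(1/\ell)$ and $\log n\le\ell$.

**Step 1: pilot estimates and heavy features.** Consider the events $\{X\in U_s\}$, $\{g(X)=s\}$ and $\{(X,Y)=(s,y)\}$, over all $s$ and $y$. Their probabilities sum to at most $4$. Apply Lemma B.2 to four samples: the pilot, the first $k$ members, all members, and the outsiders. The total failure probability is at most $40N^2e^{-\ell/2}\le\delta/4$.

Call the pilot *good* if it satisfies the conclusion of that lemma. For a good pilot, the square roots of $\hat\lambda,\hat Q,\hat b_y$ are within $\sqrt{n\ell/r}\le\ell$ of those of $\lambda,Q,b_y$. Hence sparse features have $\lambda=O(\ell^6)$. All other features satisfy
$$\lambda\asymp\hat\lambda>\ell^6,\qquad |\hat Q-Q|+|\hat b_y-b_y|+|\hat\mu_y-\mu_y|=O(\ell\sqrt\lambda). \tag{6}$$

At a heavy feature, $|\hat Q-Q|=O(\ell\rho\hat Q)$, so $Q\ge\hat Q/2$. As $\sum_s\hat Q_s=n$,
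$$\sum_{s\in\mathcal H}\hat Q_s/n=q(\mathcal H)+O(\ell\rho). \tag{7}$$
If $s\in\mathcal H$, then $M_{s,y}(n)=\hat\mu_y+O(\ell\sqrt\lambda)>0$ for every rival $y$. If $s$ is heavy and $s\notin\mathcal H$, some rival $y$ is not beaten, and
$$M_{s,y}(k)\le\mu_y-\ell^3\rho Q+O(\sqrt{\ell\lambda})\le O(\ell^2\sqrt\lambda)-\tfrac12\ell^3\sqrt{\hat\lambda}<0.$$
Put $S_{\rm light}=\sum_{s\text{ light}}q_s\mathbf 1\{M_s(n)>0\}$. Since the margins are nondecreasing in the number of members,
$$S(k)\le q(\mathcal H)+S_{\rm light}\le S(n). \tag{8}$$

It now suffices to show that, conditionally on any good pilot, with probability at least $1-\delta/4$,
$$\sum_{s\text{ light}}\bar T_s=S_{\rm light}+O(\ell\tau). \tag{9}$$
Indeed, the errors in (7) and (9) total $O(\ell^{d+6}\rho)$, which is at most $\ell^{d+7}\rho$ when $C_0$ is large.

**Step 2: a Poisson model and a Fourier expansion.** Fix a good pilot. Replace the sizes of the weight block, the main block and the outsider sample by independent Poisson variables with means $r$, $n_1$ and $m$. Keep the nominal sizes in all formulas of the algorithm. Write $M_{s,y}$ for the margin when all members vote.

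The original model is this one conditioned on the three sizes being equal to their means. By Stirling's formula, that event has probability at least $e^{-3}N^{-3/2}$. It is therefore enough to prove that (9) fails with probability at most $12e^{-\ell}$ in the Poisson model. We work in that model for the rest of the proof.

Let $\theta_s$ be the probability that $M_{s,y}>0$ for all rivals $y$. We have
$$M_{s,y}=a_s+A'_s+B_{s,y^*}-B_{s,y},$$
where $A'_s$ and the $B_{s,y}$ are independent Poisson variables with means $(n-r)q_s$ and $mp_{s,y}$.

At a medium feature, (6) and Lemma B.1 give $M_{s,y}=\hat\mu_y+O(\ell\sqrt\lambda)$ for all rivals, except with probability $O(e^{-\ell})=O(1/N)$. If there is a dominant rival, then $\theta_s=O(1/N)$, and the choice $\hat\theta_s=0$ has error $O(1/N)$. Otherwise, ignoring the beaten rivals changes $\theta_s$ by $O(1/N)$.

Now take a light feature that is sparse or has no dominant rival. By Chebyshev's inequality, there are at most $2N$ users except with probability $1/N$. On that event all margins lie in $[-2N,2N]$. Fourier inversion modulo $4N+1$ shows that $\sum_zc(z)\prod_{y\in\mathcal A}z_y^{M_{s,y}}$ then equals $\mathbf 1\{M_{s,y}>0\ \forall y\in\mathcal A\}$. The sum lies in $\{0,1\}$ in all cases. Taking expectations,
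$$\theta_s=\sum_zc(z)z_*^{a_s}\phi(z)+O(1/N),\qquad \phi(z)=\exp\Big((n-r)q_s\xi_*+m\sum_{y\in\mathcal Y}p_{s,y}\xi_y\Big). \tag{10}$$
Summing the geometric series in $c(z)$, with $H=4N+1$,
$$\sum_z|c(z)|\le\Big(1+\frac1H\sum_{j=1}^{H-1}\frac1{\sin(\pi j/H)}\Big)^{d-1}\le\ell^{d-1}. \tag{11}$$

Let $p_{s,\circ}=\mathbb P(X\in U_s\setminus\{s\})$. The counts $V_j$ are independent Poisson variables with means $\nu_j=n_1p_{s,j}$. Since
$$q_s=p_{s,\circ}+\chi\sum_yp_{s,y}, \tag{12}$$
we have $\phi(z)=\exp\sum_j\nu_j\zeta_j$. Thus Lemma B.3 applies to the estimation of $\phi(z)$.

The weight $\check q_s$ is independent of $\hat\theta_s$, with mean $q_s$ and second moment $q_s^2+q_s/r$. By (10), (11) and Minkowski's inequality,
$$\begin{aligned}|\mathbb ET_s-q_s\theta_s|&\le q_s\Big(\ell^{d-1}\max_z|\mathbb E\hat\phi(z)-\phi(z)|+O(1/N)\Big),\\ \mathbb ET_s^2&\le\Big(q_s^2+\frac{q_s}r\Big)\ell^{2d-2}\max_z\mathbb E|\hat\phi(z)|^2.\end{aligned} \tag{13}$$
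In Steps 3 and 4 we deduce that, with sums over light features,
$$\sum|\mathbb ET_s-q_s\theta_s|=O(\tau),\qquad \sum\mathbb ET_s^2=O(\tau^2),\qquad \sum q_s^2=O(\tau^2). \tag{14}$$
The terms $O(q_s/N)$ contribute only $O(1/N)$ to the first sum, so we omit them.

**Step 3: sparse features.** With $\beta=n_1/N$, each $1+\beta\zeta_j$ is a convex combination of $1$ and numbers of the form $1+\xi_y$. All of these have modulus one, so $|1+\beta\zeta_j|\le1$. Since $\beta=\alpha-O(1/\ell)$, Lemma B.3 gives
$$|\mathbb E\hat\phi-\phi|=O(n^{-\alpha/2}),\qquad |\hat\phi|^2=O(n^{1-\alpha}).$$

Each sparse feature has $q_s=O(\ell^6/n)$. Their total mass $w$ satisfies
$$wn^{-\alpha}=O(\ell^6\rho^2).$$
To see this, suppose first that $J=n^{1-\bar\alpha}$. Then $\rho^2=n^{-\bar\alpha}\ge n^{-\alpha}$. Otherwise $J=K$ and $K^{2-\gamma}=K^{1/(1-\bar\alpha)}\le n$. This gives $K/n\le\rho^2$, while $w=O(\ell^6K/n)$.

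By (13), the sparse features contribute to the three sums in (14), respectively,
$$O(\ell^{d-1}wn^{-\alpha/2})=O(\ell^{d+2}\rho),\qquad O(\ell^{2d+4}wn^{-\alpha})=O(\ell^{2d+10}\rho^2),\qquad O(\ell^6/n).$$
The first estimate uses $w\le\sqrt w$. All three are within the required bounds.

**Step 4: medium features.** Consider a medium feature with no dominant rival. We claim that for every $z$,
$$|\mathbb E\hat\phi-\phi|=O(J^{(\gamma-1)/2}),\qquad \mathbb E|\hat\phi|^2=O(J^\gamma). \tag{15}$$
If $\mathcal A$ is empty, then $\hat\phi=\phi=1$. Assume that it is nonempty.

Put $b=b_{y^*}+Q/t$, so that $\mu_y=t(b-b_y)$. By (6),
$$b_y\le b+O(\ell^2\sqrt\lambda)\ \text{ for all }y,\qquad b_y=b+O(\ell^2\sqrt\lambda)\ \text{ for }y\in\mathcal A. \tag{16}$$
Here $\ell^2\sqrt\lambda=O(\lambda/\ell)$. Since $\lambda\le Q+\sum_yb_y\le(t+d)b+O(\lambda/\ell)$, we obtain $b\asymp\lambda$, and hence $b_y\asymp\lambda$ for $y\in\mathcal A$.

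Let $\omega=\max_{y\in\mathcal A}|\xi_y|$. Then $\omega\le2$ and $|\xi_*|\le d\omega$. As $\operatorname{Re}\xi_y=-|\xi_y|^2/2$, we have $|\phi|=e^{-u}$ with
$$u=\frac12\Big((n-r)q_s|\xi_*|^2+m\sum_yp_{s,y}|\xi_y|^2\Big)\asymp\lambda\omega^2.$$
By (6), $|\hat u-u|=O((\ell\sqrt\lambda+\lambda/\ell)\omega^2)=O(u/\ell)$. Note also that $\Lambda\le\ell$.

If $\hat u>\Lambda$, then $\hat\phi=0$ and $u\ge\Lambda-O(1)$. The bias is $O(e^{-\Lambda})=O(J^{(\gamma-1)/2})$, so (15) holds.

If $\hat u\le\Lambda$, then $\hat\phi=\Phi(\zeta)$ is unbiased. Moreover $u\le\Lambda+O(1)$, so $\omega^2=O(\ell/\lambda)$. Expanding the squares and using (12),
$$\sum_j\nu_j|\zeta_j|^2=\frac{(n-r)^2q_s|\xi_*|^2+m^2\sum_yp_{s,y}|\xi_y|^2}{n_1}+\frac{2\chi(n-r)m}{n_1n}\operatorname{Re}\Big(\bar\xi_*\sum_yb_y\xi_y\Big). \tag{17}$$
The first term is at most $2u\max\{n,m\}/n_1=2\bar tu(1+O(1/\ell))=2\bar tu+O(1)$.

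The second term comes from the correlation between the members' observations and their own votes. We bound it from above using the fact that the rivals in $\mathcal A$ are close. Expanding the identity $(1+\xi_*)\prod_{y\in\mathcal A}(1+\xi_y)=1$ gives $\sum_{y\in\mathcal A}\xi_y=-\xi_*+O(\omega^2)$. Together with (16), this yields
$$\operatorname{Re}\Big(\bar\xi_*\sum_yb_y\xi_y\Big)=-\frac Qt|\xi_*|^2+O\big(\lambda\omega^3+\ell^2\sqrt\lambda\,\omega^2\big)\le O\Big(\frac{\ell^3}{\sqrt\lambda}\Big)=O(1).$$
By (5) and (17),
$$\mathbb E|\hat\phi|^2\le e^{2(\bar t-1)u+O(1)}=O(e^{2(\bar t-1)\Lambda})=O(J^\gamma).$$
This proves (15).

By (6) and $\ell\le1/\rho$, every medium feature has $Q=O(\sqrt\lambda/\rho)$. Since $\sum_s\lambda_s\le2n$,
$$\sum_{\rm medium}\Big(q_s^2+\frac{q_s}r\Big)=O\Big(\frac1{n\rho^2}\Big),\qquad \sum_{\rm medium}q_s=O\Big(\frac{\sqrt{J/n}}\rho\Big).$$
The second bound follows from the first by Cauchy–Schwarz if $J=K$. If $J=n^{1-\bar\alpha}$, it holds because $\sqrt{J/n}=\rho$.

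Now use (13), (15) and $J^\gamma=n\rho^4$. The medium features contribute $O(\ell^{d-1}\rho)$, $O(\ell^{2d-2}\rho^2)$ and $O(\rho^2)$ to the three sums in (14). This completes the proof of (14).

**Step 5: concentration.** For distinct $s,s'$, the sets $U_s$ and $U_{s'}$ meet only if $g(s)=s'$ or $g(s')=s$. The graph with these edges has at most one cycle in each component, so it can be properly colored with three colors. Within a color class the sets $U_s$ are disjoint. The pairs $(\bar T_s,\mathbf 1\{\min_yM_{s,y}>0\})$ in one class therefore depend on disjoint collections of Poisson counts, and are independent.

Since $|T_s-\bar T_s|\le T_s^2/\tau$, (14) gives $\sum\mathbb E\bar T_s=\sum q_s\theta_s+O(\tau)$. The variables $\bar T_s$ are bounded by $\tau$, and their variances sum to $O(\tau^2)$. Bernstein's inequality in each class gives
$$\sum\bar T_s=\sum q_s\theta_s+O(\ell\tau)$$
except with probability $6e^{-\ell}$. Likewise, Hoeffding's inequality in each class and the last bound in (14) give
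$$S_{\rm light}=\sum q_s\theta_s+O(\sqrt\ell\,\tau)$$
except with probability $6e^{-\ell}$. This proves (9), and the proposition follows. ∎

### C.2 Proof of Theorem 3.3

*Proof.* If Algorithm 2 stops at its first step, then $\eta\ge1$ for $C$ large enough, and $L=0$ has gap $\eta$. Assume that it does not stop there.

For small $c_0$ we have $n'\ge n/2$, so $n'/(n'+m)\in[\alpha_0/2,1-\alpha_0]$. Let $\rho'$ be the value of (2) for $(n',m)$. Passing from $n$ to $n'$ changes $\bar\alpha$ and $\log n$ by $O(\sqrt\varepsilon+1/n)$. Hence
$$|\log(\rho'/\rho)|=O(1+\sqrt\varepsilon\log n).$$
Since $\log(1/\rho)\ge(\alpha_0/2)\log n$, a small enough $c_0$ gives $\rho'=O(\sqrt\rho)=O(\ell^{-d-8})$. In particular $\ell^4\rho'\le1$. If $\sqrt\varepsilon\le1/\ell$, we also have $\rho'=O(\rho)$. If $\sqrt\varepsilon>1/\ell$, then $\ell^{d+7}\rho'=O(1/\ell)=O(\sqrt\varepsilon)$. In either case,
$$\ell^{d+7}\rho'=O(\ell^{d+7}\rho+\sqrt\varepsilon).$$
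By Proposition C.1, with probability at least $1-\delta/2$,
$$S(\lfloor(1-\ell^3\rho')n'\rfloor)-2\ell^{d+7}\rho'\le L_0\le S(n').$$
As $S$ is nondecreasing, this gives the left inequality in (1). It also gives the right one if $\varepsilon=0$.

Let $\varepsilon>0$. Put $r'=n-n'$ and $x=\log(2/(\varepsilon\delta))$. Let $W_s=A_s(n)-A_s(n')$ count the votes of the last $r'$ members, and define
$$E=\{s:r'q_s>(1+x)(1+W_s)\}.$$
Since $(\sqrt{W_s}+\sqrt x)^2\le(1+x)(1+W_s)$, Lemma B.1 gives $\mathbb P(s\in E)\le e^{-x}$. By Markov's inequality, $q(E)\le\varepsilon$ with probability at least $1-\delta/2$.

On this event, take any $\varepsilon$-suboptimal $\hat f$ and let $F=\{s:M_s(n')>0,\ \hat f(s)\ne y^*\}$. Each $s\in F$ has $M_s(n)\ge1+W_s$. By Lemma B.4 and $r'\ge\sqrt\varepsilon\,n$,
$$q(F)\le q(E)+\frac{1+x}{r'}\sum_{s\in F}(1+W_s)\le\varepsilon+\frac{2(1+x)\varepsilon N}{r'}\le\frac{3(1+x)\sqrt\varepsilon}\alpha.$$
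The success of $\hat f$ is at least $S(n')-q(F)\ge L$. Therefore $S_\varepsilon\ge L$. ∎

### C.3 Proof of Corollary 3.4

*Proof.* We follow the argument of Gauthier et al. (2025), using fewer events. Let $\Delta_s$ be the population version of $\hat\Delta_s$, and let $\Delta_s^{\rm out}$ be its version in the outsider sample. Define the deterministic set
$$G=\{s:\alpha(q_s-R(n))-(1-\alpha)(\Delta_s+2R(m))>2\varepsilon\}.$$
Hoeffding's inequality gives the following statements.

- We have $|\hat q_s-q_s|\le R(n)$ for all $s$, except with probability $2K\tilde\delta$.
- We have $\Delta_s\le\hat\Delta_s+2R(n)$ and $\Delta_s^{\rm out}\le\Delta_s+2R(m)$ for all $s$, except with probability $2K(d-1)\tilde\delta$. Here the inequality is applied directly to $\mathbf 1_{(s,y)}-\mathbf 1_{(s,y^*)}\in[-1,1]$ for each rival $y$.
- We have $\sum_{s\in G}\hat q_s\le q(G)+R(n)$, and the test frequency of $g(x)\in G$ is at least $q(G)-R(N_{\rm test})$, except with probability $2\tilde\delta$.

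On these events, every feature counted in (3) belongs to $G$. Every $s\in G$ has $M_s(n)/N=\alpha\hat q_s-(1-\alpha)\Delta_s^{\rm out}>2\varepsilon$, so $\hat f(s)=y^*$ by Lemma B.4. Thus $\hat S(n)\ge L_{\rm GBJ}$.

The failure probability so far is at most $\delta-2K\tilde\delta\le\delta-2\delta'$. By Theorem 3.3 and Hoeffding's inequality on the test sample, $\hat S(n)\ge L-R_{\delta'}(N_{\rm test})$ except with probability $2\delta'$. ∎

To see that the offset $\varepsilon/(1-\varepsilon)$ is too small, take one feature, two equally likely labels, $\alpha=0.1$ and $\varepsilon=0.06$. As the sample sizes grow, the submitted label frequencies tend to $0.55$ and $0.45$. Since $0.1>\varepsilon/(1-\varepsilon)$, the bound with that offset tends to one. Yet moving mass $0.06$ reverses the two labels, so $S_\varepsilon=0$ with probability tending to one.

### C.4 Proof of Theorem 3.5(a)

*Proof.* We construct two priors on $\mathcal D$ that lead to different successes but to almost the same law of the members' data. Fix a rival $y'$. Under both priors, the label is independent of the feature. It equals $y'$ with probability $1/(2(1-\alpha))\le1$, and $y^*$ otherwise.

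**The priors.** Let $\kappa=1/\log n$ and $D=\lceil\log(100n)/\log(1+\kappa)\rceil$, so that $D\kappa=\log n+O(1)$. We use two classical facts about the Laguerre polynomial of degree $D$ (Szegő, 1975): $|\mathrm{Lag}_D(x)|\le e^{x/2}$ for $x\ge0$, and its Laplace transform is $(v-1)^D/v^{D+1}$.

The function $f(\lambda)=e^{-\kappa\lambda}\mathrm{Lag}_D(\kappa\lambda)$ therefore satisfies $|f(\lambda)|\le e^{-\kappa\lambda/2}$ and
$$F(v):=\int_0^\infty e^{-v\lambda}f(\lambda)\,d\lambda=\frac{v^D}{(v+\kappa)^{D+1}},\qquad \operatorname{Re}v>-\kappa.$$
Because $F(0)=F'(0)=0$, the two functions
$$\nu_\pm(\lambda)=\frac\kappa2\big(e^{-\kappa\lambda/2}\pm f(\lambda)\big)$$
are probability densities on $(0,\infty)$ with the same mean $2/\kappa$.

Let $K_0=\lceil\kappa(n+n^{2/3})/2\rceil\le\kappa n$. Draw $\lambda_1,\dots,\lambda_{K_0}$ i.i.d. from $\nu_\pm$, and put $W=\sum_j\lambda_j$. Give feature $j$ probability $\lambda_j/W$, and give the remaining features probability zero.

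Extend the member and outsider samples to infinite i.i.d. sequences. Given the $\lambda_j$, draw independent sizes $n^\circ\sim\mathrm{Poi}(W)$ and $m^\circ\sim\mathrm{Poi}(tW)$. Since $\nu_\pm(\lambda)\le\kappa e^{-\kappa\lambda/2}$, we have $K_0\mathbb E\lambda_1^2=O(n\log n)$. By Chebyshev's inequality and a union bound, with probability $1-o(1)$,
$$n^\circ\ge n,\qquad |W-n|+|n^\circ-n|+|m^\circ-m|=O(n^{2/3}),\qquad \max_j\lambda_j\le4\log^2n. \tag{18}$$

**The members cannot distinguish the priors.** After averaging over the prior, the feature counts of the first $n^\circ$ members are i.i.d. Their common law gives the integer $j$ probability $G_j\pm e_j$, where
$$G_j=\frac\kappa2\Big(1+\frac\kappa2\Big)^{-j-1},\qquad \sum_{j\ge0}e_jz^j=\frac\kappa2F(1-z).$$
On the circle $|z|^2=1+\kappa/2$, the point $v=1-z$ satisfies $|v+\kappa|^2=(1+\kappa)|v|^2+\kappa^2/2$. Hence $|F(v)|^2\le2\kappa^{-2}(1+\kappa)^{-D}$ there. Parseval's identity on this circle gives
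$$\sum_j\frac{e_j^2}{G_j}=\frac{2+\kappa}\kappa\sum_je_j^2\Big(1+\frac\kappa2\Big)^j\le\frac{2+\kappa}{2\kappa}(1+\kappa)^{-D}\le\frac1{50\kappa n}.$$
The law of the count vector under either prior thus has $\chi^2$-divergence at most $e^{1/50}-1$ from $G^{\otimes K_0}$. Using $TV\le\frac12\sqrt{\chi^2}$, the two laws are within $0.15$ in total variation.

Given the counts, the ordering and labels of these $n^\circ$ members have the same law under both priors. By (18), the laws of the first $n$ members are within $0.15+o(1)$ in total variation.

**The successes differ.** Let $S^\circ$ be the success with $n^\circ$ members and $m^\circ$ outsiders. At a feature with parameter $\lambda$, the votes for $y^*$ and for $y'$ are independent Poisson variables. By our choice of label probabilities, both have mean $\lambda/(2\alpha)$. By symmetry and Fourier inversion, the probability of a strict win is
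$$\theta(\lambda)=\frac12-\frac1{2\pi}\int_0^\pi e^{-\lambda v(\omega)}\,d\omega,\qquad v(\omega)=\frac{1-\cos\omega}\alpha.$$
Put $\sigma_\pm=(K_0/n)\int\lambda\theta(\lambda)\nu_\pm(\lambda)\,d\lambda$. Using $\int\lambda f(\lambda)\,d\lambda=0$,
$$\sigma_+-\sigma_-=\frac{K_0\kappa}{2\pi n}\int_0^\pi F'(v(\omega))\,d\omega,\qquad F'(v)=\frac{D\kappa-v}{v(v+\kappa)^2}\Big(1+\frac\kappa v\Big)^{-D}.$$
For large $n$ the integrand is nonnegative, since $v(\omega)\le2/\alpha\le D\kappa/2$. For $\omega\ge\pi-\sqrt\kappa$ we have $1/v=\alpha/2+O(\kappa)$, so
$$F'(v)\gtrsim\kappa^{-1}e^{-D\kappa/v}\gtrsim\kappa^{-1}n^{-\alpha/2}.$$
Consequently
$$\sigma_+-\sigma_-\gtrsim\kappa^{3/2}n^{-\alpha/2}. \tag{19}$$

The variable $WS^\circ=\sum_j\lambda_j\mathbf 1\{j\text{ is won}\}$ is a sum of i.i.d. terms. It has mean $n\sigma_\pm$ and variance $O(n\log n)$. With (18), this gives $S^\circ=\sigma_\pm+O(n^{-1/3})$ with probability $1-o(1)$.

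Let $\eta=n^{-\alpha/2}/\log^4n$. Adding or removing one user changes the success by at most $\max_j\lambda_j/W$, which is $O(\log^2n/n)$ under (18). Thus, with probability $1-o(1)$, both $S(n)$ and $S(\lfloor(1-\eta)n\rfloor)$ equal
$$\sigma_\pm+O\big((\eta+n^{-1/3})\log^2n\big).$$
By (19) and $\alpha\le1/2$, this error is $o(\sigma_+-\sigma_-)$.

Suppose that $L$ has gap $\eta$. Since $S_\varepsilon\le S(n)$, comparing $L$ with $(\sigma_++\sigma_-)/2$ identifies the prior with probability at least $3/4-o(1)$ under each sign. The two laws of the members' data are then at total variation distance at least $1/2-o(1)$, a contradiction. ∎

### C.5 Proof of Theorem 3.5(b)

*Proof.* Let $\mathcal X=\{x,s,o\}$, with $g(x)=s$ and $g(s)=g(o)=o$, and fix a rival $y'$. In both instances below, $q_s=w\le1/2$ and no outsider votes for a rival at $o$. Hence $o$ is won, at all sizes considered, with probability $1-o(1)$.

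For the first claim, let $w=n^{-1/4}$ and $\eta=w/\log n$. Put mass $w$ on $(x,y^*)$. Split the rest between $(s,y')$ and $(s,y^*)$ so that $p_{s,y'}-p_{s,y^*}=w/t$. Let $Z=B_{s,y^*}-B_{s,y'}+nw$. Then $Z/\sqrt m$ converges in law to a standard normal variable.

For $k\in\{n,\lfloor(1-\eta)n\rfloor\}$, the ratio $(A_s(k)-nw)/\sqrt n$ tends to zero in probability. With probability $1-o(1)$, both values of $S(k)$ therefore equal $1-w+w\mathbf 1\{Z>0\}$. A certificate is independent of $Z$, and it cannot be within $\eta$ of both $1$ and $1-w$. So (1) has probability at most $1/2+o(1)$.

For the second claim, let $w=\alpha_0\sqrt\varepsilon$. Put mass $w$ on $(x,y^*)$, mass $w(1-w)/t$ on $(s,y')$, and the rest on $(o,y^*)$. This is possible because $w+w/t=w/(1-\alpha)\le1$.

Let $k=\lfloor(1-w/2)n\rfloor$. Then $\mathbb EM_s(n)=nw^2$ and $\mathbb EM_s(k)\ge nw^2/2-1$. Both variances are at most $2nw$, which is $o(n^2w^4)$ because $\varepsilon\ge n^{-1/2}$. With probability $1-o(1)$, we thus have $S(k)=1$ and $0<M_s(n)\le2nw^2\le2\varepsilon N$.

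On that event, moving mass $M_s(n)/(2N)\le\varepsilon$ from $(s,y^*)$ to $(s,y')$ allows the prediction $\hat f(s)=y'$. Hence $S_\varepsilon\le1-w<S(k)-w/2$, and no number $L$ satisfies (1) with $\eta=w/2$. ∎

### C.6 Proof of Proposition 4.1

*Proof.* Use the second instance of Appendix C.5 with the stated value of $w$, which is at most $\alpha_0$. Replace the pair $(x,s)$ by $K-1$ copies $(x_j,s_j)$ that share its masses equally.

The mean margin at $s_j$ is $nw^2/(K-1)=\sqrt n$ with $n$ members. It is at least $\sqrt n/2-1$ with $k=\lfloor(1-w/2)n\rfloor$ members. Every member or outsider count at $x_j$ or $s_j$ has mean $O(nw/(K-1))=O(n^{3/4})$. By Lemma B.1 and a union bound, all these counts are within $o(\sqrt n)$ of their means with probability $1-o(1)$.

On this event $S(k)=1$. On the other hand, $R(n)\ge n^{-1/2}$, so for every $j$,
$$\alpha\hat q_{s_j}-(1-\alpha)\hat\Delta_{s_j}=(\alpha+o(1))n^{-1/2}<2R(n).$$
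No $s_j$ is counted in (3). Therefore $L_{\rm GBJ}\le\hat q_o=1-w+o(w^2)<1-w/2$. ∎
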